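# Local Lipschitz continuity of the gradient and local strong convexity of transport potentials between log-concave measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a convex function whose gradient carries one log-concave probability density on $\mathbb R^n$ to another. We show that $f$ and its conjugate $f^*$ are twice continuously differentiable and locally strongly convex on the interiors of the respective supports. At each point, the Hessian of $f$ is comparable to the constant Hessian obtained for Gaussians with the same covariances, with factors depending only on $n$ and on the half-space depth of the point. The proof rests on a bound for the second derivatives of $f$ by its second differences.

**Keywords.** Convex functions, Fenchel conjugate, local strong convexity, Brenier map, log-concave measures, Harnack inequality.

## 1 Introduction

Goebel and Rockafellar [11] identified the property of $f^*$ that is dual to local Lipschitz continuity of $\nabla f$. They also showed that essentially differentiable, essentially locally strongly convex functions with locally Lipschitz gradients form a class invariant under conjugacy. Conjugacy also reverses optimal transport: if $\nabla f$ carries a density $e^{-V}$ to a density $e^{-W}$, then $\nabla f^*$ carries it back. This paper shows that convexity of $V$ and $W$ alone forces both local properties, for both functions, on the interiors of the supports.

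The global counterpart is Caffarelli's contraction theorem [7]: $\nabla f$ is Lipschitz if $\nabla V$ is Lipschitz and $W$ is strongly convex. See [2, 12] for recent developments. Local regularity has been obtained when the densities satisfy two-sided bounds or a doubling condition up to the boundary of their supports [6, 1, 9, 14, 10]. Log-concave densities need satisfy neither. Klartag and Kolesnikov [16] had to assume that $f$ is $C^2$ in their study of log-concave transport, and suggested that this always holds.

Theorem 4.2 confirms their suggestion. Theorem 4.4 goes further, giving two-sided bounds on $\nabla^2 f$ that are uniform over all pairs of log-concave densities, however eccentric one is relative to the other. We know of no earlier bounds of this kind, even for uniform measures on convex bodies. Both results come from the inequality

$$e\cdot\nabla^2f(x)e\le\Big(n+\tfrac12V(x+e)+\tfrac12V(x-e)-\inf V\Big)\big(f(x+e)+f(x-e)-2f(x)\big),$$

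valid when $x\pm e$ are interior to the support of $e^{-V}$. The target does not enter the constant.

The inequality is proved by a two-point maximum principle with a reflection, a method found in [18, 13, 3]. Its use here is suggested by Kolesnikov's theorem [17] that the metric $\nabla^2f$, with the measure $e^{-V}dx$, has nonnegative Bakry–Émery curvature. In place of the Riemannian distance we use the square root of $(x-x')\cdot(\nabla f(x)-\nabla f(x'))$. This pairing underlies the geometry of [15] and the monotonicity formula of [8].

## 2 Background

Throughout, $\mu=e^{-V}dx$ is a probability measure on $\mathbb R^n$, with $V$ proper, lower semicontinuous, and convex. Such a $V$ is bounded below. We write
$$X=\operatorname{int}\operatorname{dom}V,\qquad \bar V=V-\inf V.$$
The measure $\nu=e^{-W}dy$ is of the same kind, with $Y$ and $\bar W$ defined likewise. Only in Example 3.3 and Theorem 4.1 do we allow $\nu$ to be *degenerate*, that is, to have a log-concave density on a proper affine subspace. The closed unit ball is $\mathbb B$.

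By [4, 20], there is a lower semicontinuous convex function $f$, finite on $X$ and unique there up to a constant, whose gradient pushes $\mu$ forward to $\nu$. We call it the *potential* from $\mu$ to $\nu$. For nondegenerate $\nu$ we use the following facts.

- The conjugate $f^*$ is the potential from $\nu$ to $\mu$, and $\nabla f$, $\nabla f^*$ are inverse to one another almost everywhere [20].
- Almost everywhere on $X$ one has [21]
$$\det\nabla^2f(x)=e^{W(\nabla f(x))-V(x)}.\tag{1}$$
- If $V,W$ are finite and smooth on $\mathbb R^n$, then $f$ is smooth and $\nabla f$ is a diffeomorphism of $\mathbb R^n$ [1, 9].
- A strictly convex Alexandrov solution of $\det\nabla^2f=g$, with $g$ positive and locally $C^\alpha$, $0<\alpha<1$, is locally $C^{2,\alpha}$ [5].

Let $\Sigma_\mu,\Sigma_\nu$ be the covariance matrices, and let $M$ be the unique positive definite matrix with
$$M\Sigma_\mu M=\Sigma_\nu.$$
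The *half-space depth* of $x$ is
$$d_\mu(x)=\inf_{|\theta|=1}\mu\{x'\mid\theta\cdot x'\ge\theta\cdot x\}.$$
It is at most $1/2$, and it is positive exactly on $X$.

Translations of the two measures, and the substitution of $f(A\,\cdot)$ for $f$ with $A$ invertible, preserve the setting. The latter replaces $\nabla^2f$ and $M$ by $A^T\nabla^2fA$ and $A^TMA$. The values of $\bar V$, $\bar W$ and the depths at corresponding points are unchanged. We can therefore pass to *normal position*, in which both barycenters are $0$ and
$$\Sigma_\mu=I,\qquad M=\operatorname{diag}(m_1,\dots,m_n),\qquad m_1\ge\dots\ge m_n>0.$$
Then $\mu$ and the image $\tilde\nu$ of $\nu$ under $M^{-1}$ are *isotropic*: they have barycenter $0$ and covariance $I$.

Put $\ell=n\log(2n)$, and let $C$ denote absolute constants. If $\mu$ is isotropic, then by [19, Section 5],
$$e^{-V}\ge e^{-C\ell}\ \text{ on }\tfrac19\mathbb B,\qquad e^{-V}\le e^{C\ell}\ \text{ on }\mathbb R^n.\tag{2}$$
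Moreover, for each unit vector $\theta$, the law of $\theta\cdot x$ has density at most $1$, and $\mu\{\theta\cdot x\ge t\}\le e^{1-t}$.

We need two consequences for isotropic $\mu$. The first is
$$|x|\le\bar V(x)+C\ell\qquad(x\in X).\tag{3}$$
Indeed, the ball $\frac12x+\frac1{18}\mathbb B$ has volume at least $e^{-C\ell}$. By convexity and (2), the density on it is at least $e^{-\bar V(x)/2-C\ell}$. By the tail bound, its measure is at most $e^{2-|x|/2}$.

The second is that if $d_\mu(x)=\varepsilon>0$ and $|x'-x|\le\varepsilon/2$, then
$$d_\mu(x')\ge\varepsilon/2,\qquad \bar V(x')\le2\log(2^{n+1}/\varepsilon).\tag{4}$$
The first inequality follows from the bound on marginal densities. For the second, let $x_*$ minimize $V$. Integrating $e^{-(V(w)+V(x_*))/2}\le e^{-V((w+x_*)/2)}$ in $w$ gives $\int e^{\bar V/2}d\mu\le2^n$. The set $\{V\ge V(x')\}$ contains a half-space with $x'$ on its boundary, so Markov's inequality gives $d_\mu(x')\le2^ne^{-\bar V(x')/2}$.

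## 3 Examples

**Example 3.1** If $\mu$ and $\nu$ are Gaussian, then $f$ is quadratic and $\nabla^2f=M$ everywhere. Theorem 4.4 compares every log-concave pair with this one.

**Example 3.2** Let $\mu$ be uniform on $(0,1)$, and let $\nu$ have density $e^y$ on $(-\infty,0)$. On these intervals $f(x)=x\log x-x$ and $f^*(y)=e^y$, a pair that appears in [11, Example 3.2]. For $x\le1/2$,
$$f''(x)=1/d_\mu(x).$$
Thus $\nabla f$ need not be Lipschitz on $X$, and $f^*$ need not be strongly convex on $Y$. Any general upper bound on the Hessian must grow at least like the reciprocal of the depth.

**Example 3.3** Let $\mu$ be uniform on $\{(s,w)\in\mathbb R\times\mathbb R^{n-1}\mid |s|+|w|<1\}$, and let $\nu$ be uniform on the segment $[-e_1,e_1]$. Then $f(s,w)=g(s)$, where $g$ is even and $g'(s)=1-(1-s)^n$ on $[0,1]$. Hence
$$g''(0)=n,\qquad g(1)+g(-1)-2g(0)=\frac{2n}{n+1}.$$
The ratio is $(n+1)/2$, while Theorem 4.1 bounds it by $n$. So for uniform $\mu$, the constant in that theorem is optimal when $n=1$, and within a factor of two of optimal for every $n$.

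The next example shows that equation (1), used only locally, cannot give the results.

**Example 3.4** Pogorelov's function $f(w,s)=|w|^{4/3}(1+s^2)$ is convex for $w\in\mathbb R^2$, $7s^2<1$, and
$$\det\nabla^2f=\tfrac{32}{27}(1+s^2)(1-7s^2).$$
The right side is smooth and positive. Yet near the line $w=0$, the function is not strictly convex and its gradient is not Lipschitz.

The usual way to exclude such a line is to follow it to the boundary and use a doubling property of the measures there. That property fails, for instance, for the log-concave density proportional to $\exp(-1/(1-|x|^2))$ on the unit ball.

## 4 Main results

**Theorem 4.1** *Let $f$ be the potential from $\mu=e^{-V}dx$ to a log-concave probability measure $\nu$, possibly degenerate. Then $f$ is differentiable and $\nabla f$ is locally Lipschitz continuous on $X$. For each $e\in\mathbb R^n$ and almost every $x$ with $x\pm e\in X$,*
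$$e\cdot\nabla^2f(x)e\le\Big(n+\frac{\bar V(x+e)+\bar V(x-e)}2\Big)\big(f(x+e)+f(x-e)-2f(x)\big).\tag{5}$$

**Proof.** In Steps 1–3, assume that $V$ and $W$ are finite and smooth on $\mathbb R^n$. Then $f$ is smooth and $\nabla^2f$ is positive definite. Write $y=\nabla f(x)$ and $y'=\nabla f(x')$.

*Step 1: the linearized equation.* Define
$$LF=\operatorname{tr}\big((\nabla^2f)^{-1}\nabla^2F\big)-\nabla W(y)\cdot\nabla F.$$
Differentiating the logarithm of (1) gives $Ly_k=-\partial_kV(x)$. Directly from the definition, $Lx_k=-\partial_kW(y)$ and $Lf=n-\nabla W(y)\cdot y$. Since $\nabla x_k\cdot(\nabla^2f)^{-1}\nabla y_k=1$ for each $k$, the product rule yields, for fixed vectors $a,c$,
$$L\big[(x-a)\cdot(y-c)\big]=2n-\nabla V(x)\cdot(x-a)-\nabla W(y)\cdot(y-c).\tag{6}$$

Consider the gap in the subgradient inequality,
$$v_a(x)=f(a)-f(x)-y\cdot(a-x)\ge0.$$
By (6) and convexity of $V$,
$$Lv_a(x)=n+\nabla V(x)\cdot(a-x)\le n+\bar V(a).\tag{7}$$
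Also,
$$v_a(x)=f(a)+f^*(y)-a\cdot y\ge f(a)+|y|-\max_{a+\mathbb B}f.$$
As $\nabla f$ is a homeomorphism of $\mathbb R^n$, it follows that $v_a(x)\to\infty$ when $|x|\to\infty$.

Let $z(x,x')=(x-x')\cdot(y-y')$, which is positive for $x\ne x'$. Applying (6) in each variable, and using monotonicity of $\nabla V$ and $\nabla W$, we get
$$\begin{aligned}L_xz+L_{x'}z={}&4n-(\nabla V(x)-\nabla V(x'))\cdot(x-x')\\&-(\nabla W(y)-\nabla W(y'))\cdot(y-y')\le4n.\end{aligned}\tag{8}$$

*Step 2: a reflection.* Fix $x\ne x'$, and put $A=\nabla^2f(x)$, $B=\nabla^2f(x')$. Simultaneous diagonalization and a rescaling of the basis give an invertible $P$ and a positive diagonal $D$ with
$$P^TAP=D^2,\qquad P^TBP=D^{-2}.$$
Set
$$S=D+D^{-1}\ge2I,\qquad p=P^{-1}(x-x'),\qquad q=P^T(y-y').$$
Then $p\cdot q=z$, so $|p+q|^2\ge4z>0$. Choose the unit vector $\xi$ for which $S\xi$ is a positive multiple of $p+q$, and let
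$$O=I-2\xi\xi^T,\qquad\sigma=PD^{-1},\qquad\sigma'=PDO.$$
Note that $\sigma\sigma^T=A^{-1}$ and $\sigma'\sigma'^T=B^{-1}$.

For a function $F$ of both variables, define at the point $(x,x')$
$$\mathcal LF=\sum_{i=1}^n\partial^2_{(\sigma e_i,\sigma'e_i)}F-\nabla W(y)\cdot\nabla_xF-\nabla W(y')\cdot\nabla_{x'}F,$$
$$\Gamma F=\big|\sigma^T\nabla_xF+\sigma'^T\nabla_{x'}F\big|^2.$$
If $F$ has a local minimum at this point, then $\mathcal LF\ge0$. In general,
$$\mathcal LF=L_xF+L_{x'}F+2\operatorname{tr}(\sigma^TF_{xx'}\sigma'),\qquad \mathcal L\psi(F)=\psi'(F)\mathcal LF+\psi''(F)\Gamma F.$$
We claim that $r=\sqrt z$ satisfies
$$\mathcal Lr\le0,\qquad\Gamma r\ge4.\tag{9}$$

The matrix of mixed derivatives is $z_{xx'}=-(A+B)$, and $\sigma^T(A+B)\sigma'=(S^2-2I)O$. Completing $\xi$ to an orthonormal basis shows that $\operatorname{tr}S^2\ge|S\xi|^2+4(n-1)$. Hence (8) gives
$$\mathcal Lz\le4n-2\big(\operatorname{tr}S^2-2n-2|S\xi|^2+4\big)\le2|S\xi|^2.$$
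Next,
$$\sigma^T\nabla_xz+\sigma'^T\nabla_{x'}z=(Dp+D^{-1}q)-O(D^{-1}p+Dq).$$
Since $O\xi=-\xi$, the component of this vector along $\xi$ is $\xi\cdot S(p+q)=|S\xi|\,|p+q|$. Therefore $\Gamma z\ge4z|S\xi|^2$. Combining the two estimates,
$$\mathcal Lr=\frac1{2r}\Big(\mathcal Lz-\frac{\Gamma z}{2z}\Big)\le0,\qquad\Gamma r=\frac{\Gamma z}{4z}\ge|S\xi|^2\ge4.$$
This proves (9).

*Step 3: the maximum principle.* Fix $x_0$ and $e\ne0$, and put
$$a=x_0+e,\quad b=x_0-e,\quad h=f(a)+f(b)-2f(x_0)>0,\quad N=n+\tfrac12\big(\bar V(a)+\bar V(b)\big).$$
Take $\kappa>0$ with $4\kappa^2>N$, and define
$$\omega(t)=h-\big(\max\{\sqrt h-\kappa t,0\}\big)^2,\qquad\Phi(x,x')=v_a(x)+v_b(x')+\omega(r(x,x')).$$
We show that $\Phi\ge h$ everywhere.

Since $\omega\ge0$ on $[0,\infty)$, Step 1 shows that $\Phi$ attains its minimum. Suppose the minimum is less than $h$. On the diagonal, $\Phi(x,x)=h+2v_{x_0}(x)\ge h$. Where $\kappa r\ge\sqrt h$, we have $\omega(r)=h$, and again $\Phi\ge h$.

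So $0<\kappa r<\sqrt h$ at a minimum point. There $\Phi$ is smooth, $\omega'(r)>0$, and $\omega''(r)=-2\kappa^2$. With $\mathcal L$ constructed at that point, (7) and (9) give
$$0\le\mathcal L\Phi\le2N-8\kappa^2<0,$$
a contradiction.

Now let $Q=e\cdot\nabla^2f(x_0)e$. We have $\nabla v_a(x)=\nabla^2f(x)(x-a)$, and $r(x_0+se,x_0-se)=2s\sqrt Q+o(s)$ as $s\searrow0$. Thus
$$h\le\Phi(x_0+se,x_0-se)=h-2sQ+4s\kappa\sqrt{hQ}+o(s).$$
Hence $Q\le4\kappa^2h$. Letting $4\kappa^2\searrow N$ gives (5) at $x_0$.

*Step 4: the general case.* Convolve $\mu$ and $\nu$ with the centered Gaussian of covariance $I/k$. The resulting measures $\mu_k=e^{-V_k}dx$ and $\nu_k$ have smooth, positive, log-concave densities. We have $\inf V_k\ge\inf V$, $V_k\to V$ locally uniformly on $X$, and $e^{-V_k}\to e^{-V}$ in $L^1$.

Let $f_k$ be the potential from $\mu_k$ to $\nu_k$, normalized to vanish at a fixed point of $X$. The integrals $\int|\nabla f_k|\,d\mu_k=\int|y|\,d\nu_k$ are bounded, so the gradients are bounded in $L^1_{\rm loc}(X)$. For convex functions, this implies local uniform Lipschitz bounds.

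A subsequence of $f_k$ therefore converges locally uniformly on $X$ to a convex function, and the gradients converge almost everywhere. The gradient of the limit pushes $\mu$ to $\nu$, so the limit is $f$ up to a constant.

Apply (5) to $f_k$, and bound $\bar V_k$ above by $V_k-\inf V$. In the limit, (5) holds for $f$ in the sense of distributions on $\{x\mid x\pm e\in X\}$. Taking for $e$ small multiples of the coordinate vectors shows that the positive semidefinite distributional Hessian of $f$ has locally bounded trace. So $\nabla f$ is locally Lipschitz, and (5) holds almost everywhere. $\square$

For instance, let $\mu$ be uniform on a bounded convex domain $X$, and let the support of $\nu$ have diameter $R$. The second difference in (5) is at most $R|e|$, and so, almost everywhere,
$$\|\nabla^2f(x)\|\le\frac{nR}{\operatorname{dist}(x,\partial X)}.$$

Duality alone does not turn Theorem 4.1, applied to $f^*$, into local strong convexity of $f$, because $\nabla f$ might take values on the boundary of $Y$. Boundary points are also where the natural duality fails in [11, Example 3.4]. Here equation (1) excludes such values.

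**Theorem 4.2** *Let $\mu$ and $\nu$ have log-concave densities on $\mathbb R^n$. For every $\alpha\in(0,1)$, the potential $f$ is locally $C^{2,\alpha}$ on $X$, and $f^*$ is locally $C^{2,\alpha}$ on $Y$. Both have positive definite Hessians, and $\nabla f$ is a diffeomorphism of $X$ onto $Y$ with inverse $\nabla f^*$. Equation (1) holds throughout $X$, and (5) holds whenever $x\pm e\in X$.*

**Proof.** By Theorem 4.1, the eigenvalues of $\nabla^2f$ are locally essentially bounded above on $X$. By (1), their product is at least $e^{\inf W-V(x)}$ almost everywhere. So they are also locally essentially bounded away from zero, and $f$ is strongly convex on each compact convex subset of $X$.

Thus $\nabla f$ is continuous and injective on $X$. By invariance of domain, its image is open. The image lies in $\operatorname{cl}Y$, since the preimage of the complement is open and $\mu$-null. As $Y$ is open and convex, $\nabla f(X)\subset Y$.

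In the same way, $\nabla f^*$ maps $Y$ continuously into $X$. The two maps are mutually inverse almost everywhere, hence everywhere.

The right side of (1) is now positive and locally Lipschitz on $X$. By the area formula, $f$ solves (1) in the Alexandrov sense. It is strictly convex, so it is locally $C^{2,\alpha}$ by [5]. The same applies to $f^*$. Continuity extends (1) and (5) to all points. $\square$

We next remove the second difference from (5). The resulting bound is polynomial in the dimension and involves $\nu$ only through its covariance.

**Proposition 4.3** *Let $\mu$ and $\nu$ have log-concave densities. Suppose that $0<r\le1$, that $x_0+r\Sigma_\mu^{1/2}\mathbb B\subset X$, and that $n+\bar V\le N$ on this ellipsoid. Put $\Lambda=N+n\log(2N/r)$. Then, for an absolute constant $C$,*
$$\operatorname{tr}\big(M^{-1}\nabla^2f(x_0)\big)\le\frac{CnN\Lambda}{r},\qquad\bar W(\nabla f(x_0))\le C\Lambda.$$

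**Proof.** Pass to normal position, and note that $\ell\le\Lambda$. On $E=x_0+r\mathbb B$ consider the continuous functions
$$K(x)=1+|M^{-1}\nabla f(x)|,\qquad\lambda(x)=\max_i\frac{\partial_{ii}f(x)}{m_i}.$$
By convexity, the second difference in (5) is at most $e\cdot(\nabla f(x+e)-\nabla f(x-e))$. Taking $e=se_i$ gives
$$\lambda(x)\le\frac{2N}s\max_{x+s\mathbb B}K\qquad\text{if }x+s\mathbb B\subset E.\tag{10}$$

Let $\tilde\rho$ be the density of the isotropic measure $\tilde\nu$. Equation (1) reads
$$\tilde\rho\big(M^{-1}\nabla f(x)\big)\det\big(M^{-1}\nabla^2f(x)\big)=e^{-V(x)}.\tag{11}$$
By Hadamard's inequality, the determinant is at most $\lambda(x)^n$. Using (2) for $\mu$ and $\tilde\nu$, and then (3) for $\tilde\nu$, we obtain on $E$
$$\bar W(\nabla f(x))\le C\Lambda+n\log\lambda(x),\qquad K(x)\le C\Lambda+n\log\lambda(x).\tag{12}$$

Let $\delta(x)=r-|x-x_0|$, and let $\bar x$ maximize $\delta K$ over $E$. Write $\bar\delta=\delta(\bar x)$ and $\bar K=K(\bar x)$. Then $\bar\delta\bar K\ge rK(x_0)\ge r$.

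On each of the balls $\bar x+\frac12\bar\delta\,\mathbb B$ and $x_0+\frac12r\mathbb B$ we have $\delta\ge\bar\delta/2$, and hence $K\le2\bar K$. Applying (10) on the first ball,
$$\lambda(\bar x)\le8N\bar K/\bar\delta\le8N\bar K^2/r.$$
Now (12) gives
$$\bar K\le C\Lambda+2n\log\bar K\le C\Lambda+\tfrac12\bar K+2n\log(4n),$$
so $\bar K\le C\Lambda$.

Applying (10) on the second ball, we get $\lambda(x_0)\le CN\Lambda/r$. This proves the trace bound. The bound on $\bar W$ follows from (12), since $\Lambda\le(2N/r)^2$. $\square$

**Theorem 4.4** *For each $n$ there are constants $C_n,k_n\ge1$ with the following property. Let $\mu$ and $\nu$ have log-concave densities on $\mathbb R^n$, let $x\in X$, and put $\varepsilon=d_\mu(x)$. Then:*

*(a) the Hessian of the potential satisfies*
$$\frac{\varepsilon^{n+2}}{C_n}\,M\le\nabla^2f(x)\le\frac{C_n\log^2(1/\varepsilon)}{\varepsilon}\,M;$$

*(b) the depth of the image point satisfies*
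$$\varepsilon^{k_n}\le d_\nu(\nabla f(x))\le\varepsilon^{1/k_n}.$$

**Proof.** Pass to normal position. Below, $c_n$ and $C_n$ are positive constants depending only on $n$.

(a) By (4), Proposition 4.3 applies at $x$ with $r=\varepsilon/2$ and $N=n+2\log(2^{n+1}/\varepsilon)$. Since $\varepsilon\le1/2$, both $N$ and $\Lambda$ are at most $C_n\log(1/\varepsilon)$. This gives the upper bound. Together with (3), it also gives
$$\bar W(\nabla f(x))+|M^{-1}\nabla f(x)|\le C_n\log(1/\varepsilon).\tag{13}$$

By (11), (2) and (4), the matrix $M^{-1/2}\nabla^2f(x)M^{-1/2}$ has determinant at least $c_n\varepsilon^2$. Its smallest eigenvalue is therefore at least
$$c_n\varepsilon^2\Big(\frac{\varepsilon}{\log^2(1/\varepsilon)}\Big)^{n-1},$$
which implies the lower bound.

(b) The depth is at least $\varepsilon/2$ on $x+\frac12\varepsilon\mathbb B$. By (a) and (13), on this ball
$$\nabla^2f\ge\eta M,\qquad|M^{-1}\nabla f|\le K,\qquad\bar W(\nabla f)\le K,$$
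where $\eta=c_n\varepsilon^{n+2}\le1$ and $K=C_n\log(1/\varepsilon)\ge1$.

Fix a unit vector $\theta$, and put $\xi=M^{-1}\theta$. We first find a point of the ball where $\xi\cdot\nabla f$ exceeds its value at $x$ by an amount independent of $M$.

Let $Q=8n^{3/2}K/(\eta\varepsilon)$, and choose $i$ maximizing $|\theta_i|Q^i$. Then
$$|\theta_i|\ge n^{-1/2}Q^{-n},\qquad|\theta_j|\le|\theta_i|/Q\quad(j>i).$$
Let $\xi'=(\xi_1,\dots,\xi_i,0,\dots,0)$. If $k\le i$ indexes a largest coordinate of $\xi'$ in absolute value, then
$$\frac{\xi'\cdot M\xi'}{|\xi'|}\ge\frac{m_k|\xi_k|}{\sqrt n}\ge\frac{m_i|\xi_i|}{\sqrt n}=\frac{|\theta_i|}{\sqrt n}.$$
Put $x'=x+\frac12\varepsilon\,\xi'/|\xi'|$ and $w=\nabla f(x')-\nabla f(x)$. The bounds on the ball give
$$\xi'\cdot w\ge\frac{\eta\varepsilon|\theta_i|}{2\sqrt n},\qquad|(\xi-\xi')\cdot w|\le2K\sum_{j>i}|\theta_j|\le\frac{\eta\varepsilon|\theta_i|}{4\sqrt n}.$$
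Consequently, $u=M^{-1}\nabla f(x)$ and $u'=M^{-1}\nabla f(x')$ satisfy
$$\theta\cdot(u'-u)=\xi\cdot w\ge\gamma:=\frac{\eta\varepsilon}{4nQ^n}.$$

Let $t=\gamma/(K+1)$. As $|u'|\le K$, the ball $(1-t)u'+\frac t9\mathbb B$ lies in the half-space $\{v\mid\theta\cdot v\ge\theta\cdot u\}$. By log-concavity and (2), $\tilde\rho\ge c_ne^{-K}$ on this ball. So the half-space has $\tilde\nu$-measure at least $c_nt^ne^{-K}$.

Since $\varepsilon\le1/2$, this is at least $\varepsilon^{k_n}$ for a suitable $k_n$. As $\theta$ was arbitrary and depth is affinely invariant, the first inequality in (b) follows. Applying it to $f^*$ gives the second. $\square$

Part (a) contains a Harnack inequality for the Hessian: if $x$ and $x'$ both have depth at least $\varepsilon$, then
$$\nabla^2f(x)\le C(n,\varepsilon)\,\nabla^2f(x').$$
By Example 3.2, the dependence on $\varepsilon$ in the upper bound of (a) is optimal up to the logarithmic factor. No optimality is claimed for the exponents $n+2$ and $k_n$.

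We end by returning to the self-dual class of [11].

**Corollary 4.5** *Let $\mu$ and $\nu$ have log-concave densities, and suppose that the density of $\mu$ is positive on all of $\mathbb R^n$. Then both $f$ and $f^*$ are essentially differentiable, have locally Lipschitz gradients on the interiors of their domains, and are essentially locally strongly convex in the sense of [11].*

**Proof.** By Theorem 4.2, $f$ is $C^2$ on $\mathbb R^n$ with positive definite Hessian, so it has the three properties. They pass to $f^*$ by [11, Corollary 4.4]. $\square$
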